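# Duality in robust optimization without concavity: A sharp bound on primal worst minus dual best

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with continuous functions and compact convex constraint-wise uncertainty. When the functions are concave in the uncertain parameters, the dual of the robust counterpart and the optimistic counterpart of the dual are known to have the same value. We drop concavity and bound the difference. If the first of these problems is solvable, the difference is bounded by a sum of at most $r$ terms, where $r$ is the number of decision directions that interact with the uncertainty. Each term is a Lagrange multiplier times a bound on the depth of the holes in the level sets of one function. The estimate vanishes in the concave case, and it is attained for every $r$, all multipliers and all depth bounds.

*Keywords:* Robust optimization; Optimistic counterpart; Duality gap; Persistent homology

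## 1. Introduction

This paper concerns the uncertain convex program

$$
(\mathrm P)\qquad \min_{x\in\mathbb R^n}\{f_0(x;v_0):\ f_i(x;v_i)\le 0,\ i=1,\dots,m\}. \tag{1.1}
$$

Throughout, $v_i$ ranges over a nonempty compact convex set $\mathcal V_i\subset\mathbb R^{q_i}$, and $f_i:\mathbb R^n\times\mathcal V_i\to\mathbb R$ is continuous and convex in $x$. The uncertainty is constraint-wise, so $v=(v_0,\dots,v_m)$ ranges over $\mathcal V=\mathcal V_0\times\dots\times\mathcal V_m$. Optimal values are infima or suprema and may be infinite.

With $F_i(x)=\max_{v_i\in\mathcal V_i}f_i(x;v_i)$, the robust counterpart ("primal worst") is

$$
(\text{R-P})\qquad \min_x\{F_0(x):\ F_i(x)\le 0,\ i=1,\dots,m\}.
$$

For multipliers $\lambda_1,\dots,\lambda_m\ge0$ we always put $\lambda_0=1$ and write $L(x,\lambda;v)=\sum_{i=0}^m\lambda_if_i(x;v_i)$. The dual of (R-P) and the optimistic counterpart of the dual of (P) ("dual best") are

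$$
(\text{DR-P})\quad \sup_{\lambda\ge0}\ \inf_x\ \sum_{i=0}^m\lambda_iF_i(x),
\qquad\qquad
(\text{OD-P})\quad \sup_{\lambda\ge0}\ \sup_{v\in\mathcal V}\ \inf_x\ L(x,\lambda;v).
$$

Interchanging a supremum and an infimum gives

$$
\operatorname{val}(\text{OD-P})\le \operatorname{val}(\text{DR-P})\le\operatorname{val}(\text{R-P}). \tag{1.2}
$$

If (R-P) is strictly feasible and bounded below, the second inequality is an equality and (DR-P) is solvable [13, Theorem 28.2]. Beck and Ben-Tal [2, Theorem 4.1] proved that the first inequality is an equality when every $f_i$ is concave in $v_i$. They also gave a least squares problem in which it is strict.

Later work has concentrated on conditions for equality. Jeyakumar and Li [11] showed that primal worst equals dual best, with dual attainment, for every convex objective exactly when a certain characteristic cone is closed and convex. Related characterizations appear in [5,8]. Zhen, Kuhn and Wiesemann [18] extended the concave theory to unbounded uncertainty sets. In minimax theory, concavity can be weakened to quasi-concavity [14], or to contractibility of the sets of best responses [7] by means of the fixed point theorem of [9].

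The closest quantitative results known to us are the Shapley–Folkman estimates for separable nonconvex programs [1,4,16]. They measure how far a function violates Jensen's inequality. That quantity can be large for a quasi-concave function. It also changes when the uncertainty is reparametrized, although the three values in (1.2) do not.

Here we bound the first gap in (1.2) by the *depths* $\beta_{ij}(x)$ of the $j$-dimensional holes in the level sets of $f_i(x;\cdot)$. Let $r\le n$ be the number of decision directions that interact with the uncertainty. Suppose that (DR-P) has a finite value attained at $\lambda$, and that $\beta_{ij}(x)\le\gamma_{ij}$ for all $x$, all $i$ and all $j<r$. We prove that

$$
\operatorname{val}(\text{DR-P})-\operatorname{val}(\text{OD-P})\ \le\ \Gamma(\lambda,\gamma):=\max_{d_0+\dots+d_m\le r}\ \sum_{i=0}^m\lambda_i\sum_{j=0}^{d_i-1}\gamma_{ij}, \tag{1.3}
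$$

where the $d_i$ are nonnegative integers. At most $r$ products $\lambda_i\gamma_{ij}$ appear, however many constraints and uncertain parameters there are. Concave functions have all depths zero, so (1.3) contains the theorem of [2].

The depths and the number $r$ are defined in Section 2, where we also introduce a "discounted" version of the robust counterpart. Section 3 proves the coincidence theorem on which the estimate rests. In Section 4 we prove (1.3) in a stronger form, and show that it is attained for all $m$, $r$, $\lambda$ and $\gamma$.

## 2. The discounted counterpart

We use singular chains with coefficients in $\mathbb Z_2$. A *$0$-cycle* means a sum of an even number of points. For a bounded function $h$ on a convex set and $j\ge0$, the *$j$th depth* of $h$ is

$$
\beta_j(h)=\inf\bigl\{\varepsilon\ge0:\ \text{for every } t\in\mathbb R,\ \text{every $j$-cycle in }\{h>t\}\text{ bounds in }\{h>t-\varepsilon\}\bigr\}.
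$$

Every $\varepsilon>\beta_j(h)$ has the property in braces. The number $\beta_0(h)$ is a mountain pass depth: it measures how far a path between two points may have to descend below the lower of them. Likewise, $\beta_1(h)$ measures the descent needed to span a loop by a surface.

These are standard quantities. They are the lengths of the longest bars in reduced persistent homology, also called boundary depths [17]. They are unchanged by a homeomorphic reparametrization of the domain. Part (ii) of the next lemma is an elementary form of the stability theorem of [6]. We write $\operatorname{osc}h=\sup h-\inf h$.

**Lemma 2.1.** *Let $h,h'$ be bounded functions on a convex set.*

*(i) If $h$ is quasi-concave, then $\beta_j(h)=0$ for all $j$.*

*(ii) The depths are finite, and $|\beta_j(h)-\beta_j(h')|\le\operatorname{osc}(h-h')$.*

**Proof.** Part (i) holds because every cycle in a convex set bounds in that set. For (ii), let $a\le h-h'\le b$. Then

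$$
\{h>t\}\subset\{h'>t-b\}\subset\{h'>t-b-\varepsilon\}\subset\{h>t-\varepsilon-(b-a)\},
$$

so $\beta_j(h)\le\beta_j(h')+b-a$. Taking $h'=0$ proves finiteness, and symmetry gives the rest. □

For problem (P), put

$$
\beta_{ij}(x)=\beta_j\bigl(f_i(x;\cdot)\bigr),\qquad F_i^{d}(x)=F_i(x)-\sum_{j=0}^{d-1}\beta_{ij}(x),\qquad d=0,1,2,\dots
$$

In particular $F_i^0=F_i$. The map $x\mapsto f_i(x;\cdot)$ is continuous in the uniform norm, so all these functions are continuous by Lemma 2.1.

Let $N$ be the linear subspace of those $z\in\mathbb R^n$ for which $f_i(x+tz;v_i)-f_i(x+tz;v_i')$ is independent of $t\in\mathbb R$, for all $i,x,v_i,v_i'$. We call

$$
r=n-\dim N
$$

the *interaction dimension* of (P). Variables that enter only through certain additive terms, such as epigraph variables, do not count towards $r$. Let

$$
\mathcal D=\{d\in\mathbb Z_+^{m+1}:\ d_0+\dots+d_m\le r\}.
$$

For $d\in\mathcal D$, the *discounted counterpart* of (P) is

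$$
(\text{R-P}_d)\qquad \min_x\{F_0^{d_0}(x):\ F_i^{d_i}(x)\le0,\ i=1,\dots,m\}.
$$

It differs from (R-P) in at most $r$ of its functions, and it need not be convex. In the examples we omit the index $i$.

**Example 2.1** (*Least squares*). Let $f(x;\Delta)=\|(A+\Delta)x-b\|_2$, where $A$ has $k$ rows and $\|\Delta\|_F\le\rho$ with $\rho>0$. Put $w=Ax-b$ and $R=\rho\|x\|_2$. We claim that

$$
\beta_{k-1}(x)=\bigl[\rho\|x\|_2-\|Ax-b\|_2\bigr]_+,\qquad \beta_j(x)=0\quad(j\ne k-1). \tag{2.1}
$$

This is clear for $x=0$. For $x\neq0$, moving $\Delta$ linearly to $\Delta xx^{\mathrm T}/\|x\|_2^2$ preserves $f$ and stays in the uncertainty set. It therefore suffices to consider $u\mapsto\|w+u\|_2$ on the ball $\|u\|_2\le R$ in $\mathbb R^k$. For $t<0$ the level set $\{\|w+u\|_2>t\}$ is the whole ball, so let $t\ge0$.

If $\|w\|_2\ge R$, push each point in the direction $w$ as far as the ball allows. This does not decrease the function, and it deforms a nonempty level set onto a contractible spherical cap.

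If $\|w\|_2<R$, push each point radially away from $-w$. This deforms the level set onto its intersection with the bounding sphere. The intersection is the whole $(k-1)$-sphere for $0\le t<R-\|w\|_2$, and is empty or a contractible cap for all other $t\ge 0$. This proves (2.1). □

**Example 2.2** (*Piecewise linear uncertainty*). Given $d\ge1$ and $\gamma_0,\dots,\gamma_{d-1}\ge0$, put $\mu_k=\gamma_{k-1}+\dots+\gamma_{d-1}$ for $1\le k\le d$, and $\mu_{d+1}=0$. Define

$$
h(x;v)=x^{\mathrm T}v+\sum_{k=1}^d\mu_k|v_k|-\mu_1,\qquad x\in\mathbb R^d,\quad \|v\|_1\le1. \tag{2.2}
$$

Its maximum over $v$ is $\max_k(\mu_k+|x_k|)-\mu_1$, and its infimum over $x$ is $-\infty$ unless $v=0$. Hence

$$
\min_x\max_v h=0,\qquad \max_v\inf_x h=-(\gamma_0+\dots+\gamma_{d-1}). \tag{2.3}
$$

We claim that for every $x$,

$$
\beta_j(x)\le\gamma_j\quad(j<d),\qquad \beta_j(x)=0\quad(j\ge d). \tag{2.4}
$$

Fix $x$. The function $\tilde h=h(x;\cdot)+\mu_1$ has the same depths as $h(x;\cdot)$. The orthants cut the $\ell_1$ ball into simplices on which $\tilde h$ is affine, and the vertex values are $\tilde h(0)=0$ and $\tilde h(\pm e_k)=\mu_k\pm x_k$. Let $K_t$ be the subcomplex spanned by the vertices at which $\tilde h>t$. Shrinking the barycentric weights of the other vertices to zero, and renormalizing, deforms $\{\tilde h>t\}$ onto $K_t$.

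If $K_t$ contains $0$, or exactly one of $\pm e_k$ for some $k$, it is a cone and all its cycles bound. Otherwise its vertices are $\pm e_k$, $k\in J$, for some index set $J$, and it is empty or a sphere of dimension $|J|-1$. Averaging the two values $\mu_k\pm x_k$ shows that $J=\{k\le d:\mu_k>t\}$.

Thus $K_t$ can carry a nonbounding $j$-cycle only if $j<d$, $J=\{1,\dots,j+1\}$ and $t<\mu_{j+1}$. In that case $t-\gamma_j<\mu_{j+2}$. So $K_{t-\gamma_j}$ contains one of $\pm e_{j+2}$ if $j+1<d$, and contains $0$ if $j+1=d$. It then contains the cone over $K_t$ with that apex, in which the cycle bounds. This proves (2.4). □

## 3. Nearly worst data for a continuous decision rule

Imagine a decision maker who observes the data $v$ and then decides by a continuous rule $x=p(v)$. Nature would like to find data that are worst for the very decision they provoke. The next theorem says that she can achieve this exactly for all but $r$ of the functions. For the remaining functions she loses at most $r$ depths in total.

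**Theorem 3.1.** *For every continuous map $p:\mathcal V\to\mathbb R^n$ there exist $v\in\mathcal V$ and $d\in\mathcal D$ such that*

$$
f_i(p(v);v_i)\ \ge\ F_i^{d_i}(p(v)),\qquad i=0,\dots,m. \tag{3.1}
$$

The proof fills cycles one dimension at a time, as in the Vietoris–Begle argument [3] underlying [9]. Errors accumulate over dimensions in a similar way in the approximate nerve theorem of Govc and Skraba [10]. We then use a diagonal approximation to make all the functions share the same $r$ dimensions. For games in which the players interact through a sum, the Shapley–Folkman lemma plays this role [12]. Here $p$ need not be a sum.

We write $|c|$ for the support of a singular chain $c$, and use two standard facts [15, Chapter 5].

* *Alexander–Whitney.* On a simplicial complex with totally ordered vertices, the map $[a_0,\dots,a_k]\mapsto\sum_{l=0}^k[a_0,\dots,a_l]\otimes[a_l,\dots,a_k]$ is a chain map.
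* *Eilenberg–Zilber.* There is a natural chain map $c\otimes c'\mapsto c\times c'$ from the tensor product of the singular chain complexes of two spaces to the singular chain complex of their product. It sends two points to the corresponding pair. By naturality, $|c\times c'|\subset|c|\times|c'|$.

**Proof of Theorem 3.1.** Put $g_i^j(x;v_i)=f_i(x;v_i)-F_i^j(x)$. Translating $x$ by a vector of $N$ adds a constant to $f_i(x;\cdot)$, and so leaves $g_i^j$ unchanged. We may therefore replace $p$ by its projection onto $N^\perp$, which we identify with $\mathbb R^r$. If $r=0$, take $d=0$ and let each $v_i$ be a maximizer. Assume now that $r\ge1$.

Let $S\subset\mathbb R^r$ be an $r$-simplex whose interior contains the compact set $p(\mathcal V)$. Fix $\eta>0$. By uniform continuity, $S$ has a triangulation $T$ of mesh less than $\eta$ such that

$$
|g_i^j(x;v_i)-g_i^j(x';v_i)|<\eta \tag{3.2}
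$$

for all $i$, all $j\le r$, all $v_i$, and all $x,x'$ in a common simplex of $T$. Order the vertices of $T$ totally.

*Step 1: a chain map for each function.* We construct a chain map $\varphi_i$ from the simplicial chains of $T$ to the singular chains of $\mathcal V_i$. It will send vertices to points and satisfy, for every $j$-simplex $\tau$,

$$
g_i^j(x;v_i)>-(3j+1)\eta\qquad\text{for all }x\in\tau,\ v_i\in|\varphi_i(\tau)|. \tag{3.3}
$$

For a vertex $a$, let $\varphi_i(a)$ be a maximizer of $f_i(a;\cdot)$. Then (3.3) holds for $j=0$.

Suppose that $\varphi_i$ is defined up to dimension $j<r$. Let $\tau$ be a $(j+1)$-simplex and fix $a\in\tau$. The chain $\varphi_i(\partial\tau)$ is a $j$-cycle. By (3.2) and (3.3), it lies in

$$
\{f_i(a;\cdot)>F_i^j(a)-(3j+2)\eta\}.
$$

By the definition of $\beta_{ij}(a)$, it is the boundary of a chain in

$$
\{f_i(a;\cdot)>F_i^j(a)-\beta_{ij}(a)-(3j+3)\eta\}=\{g_i^{j+1}(a;\cdot)>-(3j+3)\eta\}.
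$$

Take this chain as $\varphi_i(\tau)$. One more use of (3.2) gives (3.3) for $j+1$.

*Step 2: the product.* Let $\iota$ be the chain map that regards a simplex of $T$ as an affine singular simplex. For $\sigma=[a_0,\dots,a_k]$ define a singular chain in $S\times\mathcal V$ by

$$
\Phi(\sigma)=\sum_{0\le k_0\le\dots\le k_m\le k}\iota[a_0,\dots,a_{k_0}]\times\varphi_0[a_{k_0},\dots,a_{k_1}]\times\dots\times\varphi_m[a_{k_m},\dots,a_{k_{m+1}}],
$$

where $k_{m+1}=k$. The map $\Phi$ is the composition of the iterated Alexander–Whitney map, the map $\iota\otimes\varphi_0\otimes\dots\otimes\varphi_m$, and the iterated Eilenberg–Zilber map. It is therefore a chain map.

Let $(x,v)\in|\Phi(\sigma)|$. Then $x\in\sigma$, and $v_i\in|\varphi_i(\tau_i)|$ for faces $\tau_i$ of $\sigma$ whose dimensions $d_i=k_{i+1}-k_i$ sum to at most $r$. By (3.2) and (3.3),

$$
d\in\mathcal D,\qquad g_i^{d_i}(x;v_i)>-(3r+2)\eta,\quad i=0,\dots,m. \tag{3.4}
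$$

*Step 3: a coincidence.* Let $c$ be the sum of all $r$-simplices of $T$, and let $z=\partial c$. Then $\iota(z)$ is the fundamental cycle of the sphere $\partial S$, so it does not bound in $\partial S$. The cycle $\Phi(z)$ lies in $\partial S\times\mathcal V$.

Let $\pi(x,v)=x$. The chain maps $\pi_\#\Phi$ and $\iota$ agree on vertices, and both send each simplex $\sigma$ to a chain in the convex set $\sigma$. By the acyclic carrier argument, they are chain homotopic through a homotopy that also sends each $\sigma$ to a chain in $\sigma$. Hence $\pi_\#\Phi(z)$ is homologous to $\iota(z)$ in $\partial S$.

Fix $o\in\operatorname{int}S$ and put

$$
u_t(x,v)=x-\bigl((1-t)o+tp(v)\bigr),\qquad 0\le t\le1.
$$

The map $x\mapsto x-o$ is a homotopy equivalence from $\partial S$ to $\mathbb R^r\setminus\{0\}$. So $(u_0)_\#\Phi(z)$ does not bound in $\mathbb R^r\setminus\{0\}$. No $u_t$ vanishes on $\partial S\times\mathcal V$, because $(1-t)o+tp(v)\in\operatorname{int}S$. So $(u_1)_\#\Phi(z)$ does not bound in $\mathbb R^r\setminus\{0\}$ either.

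But this cycle is the boundary of $(u_1)_\#\Phi(c)$. Consequently $u_1$ vanishes at some point $(x,v)\in|\Phi(c)|$. At that point $x=p(v)$ and (3.4) holds.

Finally let $\eta\to0$. Since $\mathcal D$ is finite and $\mathcal V$ is compact, along a subsequence $d$ is constant and $v$ converges. Continuity turns (3.4) into (3.1). □

## 4. Primal worst minus dual best

Convexity in $x$ supplies the decision rule to which Theorem 3.1 will be applied. The following selection argument is standard.

**Lemma 4.1.** *Let $\psi:\mathbb R^n\times\mathcal V\to\mathbb R$ be continuous and convex in $x$. If $\inf_x\psi(x;v)<0$ for every $v$, then there is a continuous $p:\mathcal V\to\mathbb R^n$ with $\psi(p(v);v)<0$ for every $v$.*

**Proof.** The relatively open sets $\{v:\psi(x;v)<0\}$, $x\in\mathbb R^n$, cover $\mathcal V$. Take a finite subcover, given by $x^1,\dots,x^s$, and a subordinate partition of unity $\theta_1,\dots,\theta_s$. For $p(v)=\sum_l\theta_l(v)x^l$, convexity gives $\psi(p(v);v)\le\sum_l\theta_l(v)\psi(x^l;v)<0$. □

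We can now state the main result. Parts (a) and (b) use the depths pointwise. Part (c) is the estimate (1.3), with the depth bounds required only on a sublevel set of the robust Lagrangian.

**Theorem 4.1.** *Consider problem (1.1), with each $f_i$ continuous and convex in $x$, and each $\mathcal V_i$ nonempty, compact and convex. Let $r\le n$ be its interaction dimension.*

*(a) For every $\lambda\ge0$,*

$$
\sup_{v\in\mathcal V}\ \inf_x L(x,\lambda;v)\ \ge\ \min_{d\in\mathcal D}\ \inf_x\ \sum_{i=0}^m\lambda_iF_i^{d_i}(x). \tag{4.1}
$$

*(b) If (P) is strictly feasible for each $v\in\mathcal V$, in particular if (R-P) is strictly feasible, then*

$$
\min_{d\in\mathcal D}\operatorname{val}(\text{R-P}_d)\ \le\ \operatorname{val}(\text{OD-P})\ \le\ \operatorname{val}(\text{R-P}). \tag{4.2}
$$

*(c) Let (DR-P) have a finite value $\omega$, attained at $\lambda$. Let $\gamma_{ij}\ge0$, and let $\Gamma=\Gamma(\lambda,\gamma)$ be as in (1.3). Suppose that, for some $\varepsilon>0$, the bounds $\beta_{ij}(x)\le\gamma_{ij}$ $(0\le i\le m,\ 0\le j<r)$ hold on the set*

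$$
X=\Bigl\{x:\ \sum_{i=0}^m\lambda_iF_i(x)\le\omega+\Gamma+\varepsilon\Bigr\}.
$$

*Then*

$$
0\ \le\ \operatorname{val}(\text{DR-P})-\operatorname{val}(\text{OD-P})\ \le\ \Gamma. \tag{4.3}
$$

**Proof.** (a) Let $\alpha$ be a real number larger than the left side of (4.1). Lemma 4.1, applied to $\psi=L-\alpha$, gives a continuous $p$ with $L(p(v),\lambda;v)<\alpha$ for all $v$. Take $v$ and $d$ from Theorem 3.1 and put $x=p(v)$. Then

$$
\sum_i\lambda_iF_i^{d_i}(x)\le L(x,\lambda;v)<\alpha .
$$

Since $\alpha$ was arbitrary, (4.1) follows.

(b) The second inequality is part of (1.2). For the first, let $\alpha>\operatorname{val}(\text{OD-P})$ be real. For each fixed $v$, Slater's condition makes the value of (P) equal to that of its dual, and hence less than $\alpha$. Take a feasible point of cost less than $\alpha$ and move it slightly towards a strictly feasible point. This shows that

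$$
\psi(x;v)=\max\{f_0(x;v_0)-\alpha,\ f_1(x;v_1),\dots,f_m(x;v_m)\}
$$

satisfies the hypothesis of Lemma 4.1. Apply Theorem 3.1 to the resulting $p$. We obtain $d\in\mathcal D$ and a point $x=p(v)$ with $F_0^{d_0}(x)<\alpha$ and $F_i^{d_i}(x)<0$ for $i\ge1$. Thus $\operatorname{val}(\text{R-P}_d)<\alpha$.

(c) The first inequality is part of (1.2). Suppose that the second fails, so that $\operatorname{val}(\text{OD-P})<\omega-\Gamma$. By Lemma 4.1 there is a continuous $p$ with

$$
L(p(v),\lambda;v)<\omega-\Gamma\qquad\text{for all }v. \tag{4.4}
$$

Write $\Lambda=\sum_i\lambda_iF_i$, so that $\inf\Lambda=\omega$. Choose $x^\circ$ with $\Lambda(x^\circ)<\omega+\varepsilon$. It is an interior point of the closed convex set $X$, so the gauge $\kappa$ of $X-x^\circ$ is finite and continuous. Hence

$$
\tilde p(v)=x^\circ+\frac{p(v)-x^\circ}{\max\{1,\kappa(p(v)-x^\circ)\}}
$$

is a continuous map into $X$. Apply Theorem 3.1 to $\tilde p$ and put $x=\tilde p(v)$. Since $x\in X$, the depth bounds give

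$$
L(x,\lambda;v)\ \ge\ \sum_i\lambda_iF_i^{d_i}(x)\ \ge\ \Lambda(x)-\Gamma. \tag{4.5}
$$

If $x=p(v)$, this contradicts (4.4). Otherwise $x$ is a boundary point of $X$, so $\Lambda(x)=\omega+\Gamma+\varepsilon$, and (4.5) gives $L(x,\lambda;v)\ge\omega+\varepsilon$. But $x$ lies on the segment from $x^\circ$ to $p(v)$, and the convex function $L(\cdot,\lambda;v)$ is less than $\omega+\varepsilon$ at both ends. This is again a contradiction. □

If $\beta_{ij}\equiv0$ for all $i$ and all $j<r$, then taking the supremum over $\lambda$ in (4.1) gives $\operatorname{val}(\text{OD-P})=\operatorname{val}(\text{DR-P})$, with no constraint qualification. By Lemma 2.1 this covers concave $f_i$, which is [2, Theorem 4.1]. It also covers quasi-concave $f_i$, for which $L$ need not be quasi-concave in $v$.

One might hope to replace the sum over $j$ in (1.3) by its largest term, or to reduce the number of terms. The next result shows that no smaller bound in terms of $r$, $\lambda$ and $\gamma$ is valid.

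**Theorem 4.2.** *Let integers $m,r\ge0$, multipliers $\lambda_1,\dots,\lambda_m\ge0$ and numbers $\gamma_{ij}\ge0$ $(0\le i\le m,\ 0\le j<r)$ be given. There is a problem (1.1) with $r+m$ variables, interaction dimension $r$, and functions affine in the decision variables, such that:*

*(i) (R-P) is strictly feasible, and $\lambda$ is the unique optimal solution of (DR-P);*

*(ii) $\beta_{ij}\le\gamma_{ij}$ everywhere, for all $i$ and all $j<r$;*

*(iii) $\operatorname{val}(\text{DR-P})-\operatorname{val}(\text{OD-P})=\Gamma(\lambda,\gamma)$, and the first inequality in (4.2) is an equality.*

**Proof.** Choose $d$ attaining the maximum in (1.3). All terms there are nonnegative, so we may assume $\sum_i d_i=r$. Let $h_i(x_i;v_i)$, with $x_i\in\mathbb R^{d_i}$, be the function (2.2) built from $\gamma_{i0},\dots,\gamma_{i,d_i-1}$. If $d_i=0$, let $\mathcal V_i$ be a point and $h_i=0$. Consider

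$$
\min_{x_0,\dots,x_m,\ t\in\mathbb R^m}\Bigl\{h_0(x_0;v_0)+\sum_{i=1}^m\lambda_it_i:\ \ h_i(x_i;v_i)-t_i\le0,\ i=1,\dots,m\Bigr\}.
$$

The subspace $N$ consists of the $t$-directions, so the interaction dimension is $r$. Large $t_i$ give strict robust feasibility. Property (ii) follows from (2.4).

The nominal and robust Lagrangians are unbounded below in $t$ unless the multiplier vector equals $\lambda$. For that vector, $L=\sum_i\lambda_ih_i(x_i;v_i)$. This sum is separable, so (2.3) gives

$$
\operatorname{val}(\text{DR-P})=0,\qquad \operatorname{val}(\text{OD-P})=-\sum_i\lambda_i\sum_{j<d_i}\gamma_{ij}=-\Gamma(\lambda,\gamma).
$$

Finally, (ii) and the inequality $\max_{v_i}h_i\ge0$ imply $\operatorname{val}(\text{R-P}_{d'})\ge-\Gamma(\lambda,\gamma)$ for every $d'\in\mathcal D$. So the first inequality in (4.2) is an equality. □

**Remark 4.1.** The same method gives estimates of Shapley–Folkman type. Let $\hat F_i^d(x)$ be the least value of $f_i(x;\cdot)$ over convex combinations of $d+1$ of its maximizers. For any chosen set of indices $i$, Theorem 3.1 remains true with $\hat F_i^d$ in place of $F_i^d$.

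To see this, for those $i$ let $\varphi_i(\tau)$ in Step 1 be the affine singular simplex spanned by the maximizers chosen at the vertices of $\tau$. At the coincidence point $(x,v)$, the component $v_i$ is then a convex combination of $d_i+1$ maximizers, taken at points within distance $\eta$ of $x$. As $\eta\to0$, these converge along a subsequence to maximizers at the limit of $x$.

Parts (a) and (b) of Theorem 4.1 follow as before. The loss $F_i(x)-\hat F_i^d(x)$ is at most the $(d+1)$st nonconvexity of $-f_i(x;\cdot)$ in the sense of Bi and Tang [4], that is, its largest violation of Jensen's inequality on $d+1$ points. So (4.1) also yields the analogue of their bound for robust duality.

Our first example returns to the counterexample of [2].

**Example 4.1.** Let each $f_i$ be either concave in $v_i$, or of the form

$$
\|(A_i+\Delta_i)x-b_i\|_2+c_i(x),\qquad\|\Delta_i\|_F\le\rho_i,
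$$

where $c_i$ is convex and $A_i$ has $k_i$ rows. By (2.1), a function of the second kind is discounted only when $d_i\ge k_i$. Hence the functions that are discounted in any one problem $(\text{R-P}_d)$ have at most $n$ rows altogether. In particular, $\operatorname{val}(\text{OD-P})=\operatorname{val}(\text{DR-P})$ whenever every $A_i$ has more rows than columns.

The instance in [2, Example 4.2] has $m=0$, $k=n=1$, $A=2$, $b=-2$ and $\rho=1$. Here (2.1) gives

$$
\beta_0(x)=\bigl[\,|x|-|2x+2|\,\bigr]_+\le1,
$$

so (4.3) bounds the gap by $1$. The two values computed in [2] are $1$ and $0$, so the bound is exact. □

The last example shows that, for a natural family of problems, the depths also bound the largest gap from below.

**Example 4.2.** Let $\mathcal V_0\subset\mathbb R^n$ be nonempty, compact and convex, and let $\phi:\mathcal V_0\to\mathbb R$ be continuous. For $c\in\mathcal V_0$ consider the unconstrained problem with

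$$
f_0(x;v)=(v-c)^{\mathrm T}x-\phi(v).
$$

Extend $\phi$ by $+\infty$ outside $\mathcal V_0$, and let $\phi^{**}$ be its biconjugate. Then $\operatorname{val}(\text{OD-P})=-\phi(c)$ and $\operatorname{val}(\text{DR-P})=-\phi^{**}(c)$. The supremum of the gap over $c\in\mathcal V_0$ is therefore $G=\sup_{\mathcal V_0}(\phi-\phi^{**})$.

The numbers $\gamma_j=\sup_x\beta_{0j}(x)$ do not depend on $c$. The concave function $v\mapsto(v-c)^{\mathrm T}x-\phi^{**}(v)$ exceeds $f_0(x;\cdot)$ by an amount between $0$ and $G$, so Lemma 2.1 gives $\gamma_j\le G$. Together with (4.3), this yields

$$
\max_{j<n}\gamma_j\ \le\ G\ \le\ \gamma_0+\dots+\gamma_{n-1}.
$$

For this family the depths thus determine the largest gap up to a factor $n$, and exactly when $n=1$. Example 2.2 with equal $\gamma_j$ shows that the factor $n$ cannot be improved. □

## References

[1] J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976) 225–245.

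[2] A. Beck, A. Ben-Tal, Duality in robust optimization: Primal worst equals dual best, Oper. Res. Lett. 37 (2009) 1–6.

[3] E.G. Begle, The Vietoris mapping theorem for bicompact spaces, Ann. of Math. 51 (1950) 534–543.

[4] Y. Bi, A. Tang, Refined Shapley–Folkman lemma and its application in duality gap estimation, arXiv:1610.05416.

[5] R.I. Boţ, V. Jeyakumar, G.Y. Li, Robust duality in parametric convex optimization, Set-Valued Var. Anal. 21 (2013) 177–189.

[6] D. Cohen-Steiner, H. Edelsbrunner, J. Harer, Stability of persistence diagrams, Discrete Comput. Geom. 37 (2007) 103–120.

[7] G. Debreu, A social equilibrium existence theorem, Proc. Natl. Acad. Sci. USA 38 (1952) 886–893.

[8] N. Dinh, M.A. Goberna, M.A. López, M. Volle, Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems, arXiv:1803.04673.

[9] S. Eilenberg, D. Montgomery, Fixed point theorems for multi-valued transformations, Amer. J. Math. 68 (1946) 214–222.

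[10] D. Govc, P. Skraba, An approximate nerve theorem, Found. Comput. Math. 18 (2018) 1245–1297.

[11] V. Jeyakumar, G.Y. Li, Strong duality in robust convex programming: Complete characterizations, SIAM J. Optim. 20 (2010) 3384–3407.

[12] K. Liu, N. Oudjane, C. Wan, Approximate Nash equilibria in large nonconvex aggregative games, arXiv:2011.12604.

[13] R.T. Rockafellar, Convex Analysis, Princeton Univ. Press, Princeton, NJ, 1970.

[14] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[15] E.H. Spanier, Algebraic Topology, McGraw-Hill, New York, 1966.

[16] M. Udell, S. Boyd, Bounding duality gap for separable problems with linear constraints, Comput. Optim. Appl. 64 (2016) 355–378.

[17] M. Usher, J. Zhang, Persistent homology and Floer–Novikov theory, Geom. Topol. 20 (2016) 3333–3430.

[18] J. Zhen, D. Kuhn, W. Wiesemann, A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle, Oper. Res., doi:10.1287/opre.2021.0268; arXiv:2105.00760.
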